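\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{Gradient methods beyond quadratic termination:\\
exponential oracle lower bounds for nearly quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With suitable stepsizes, the gradient method minimizes an $n$ dimensional
strictly convex quadratic in $n$ iterations. We show that an exponentially
small perturbation of the Hessian can make the cost exponential in $n$. We
consider smooth functions whose Hessians lie between $(1-\delta)A$ and
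$(1+\delta)A$, where $A$ has condition number at most $\kappa$. Higher
derivatives are not restricted. The stepsizes may be arbitrary real numbers,
chosen adaptively and at random from $Q$ queries, each of which reveals all
derivatives of the function along a whole line. We prove that, in dimension
$n\ge C\log^2\kappa\,\log(nQ/\delta)$, every such method needs
$\Omega(\sqrt\kappa\log(1/\epsilon))$ iterations in the worst case to reach
relative distance $\epsilon\le1/4$ from the minimizer. For $Q$ and $1/\delta$
polynomial in $\kappa$, the classical large scale lower bound therefore holds
for gradient methods already in dimension $O(\log^3\kappa)$. For
$\kappa=e^{n^2}$ and $\delta=e^{-n}$, dividing the distance by four takes
$e^{\Omega(n)}$ iterations or queries. We also give a stepsize schedule for the
case where $A$ is known and $\delta\le(4n\kappa)^{-6}$. It shows that in this
range the optimal cost is
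$\exp\Theta\big(\min\{\log\kappa,\sqrt{n\log\kappa/\log(1/\delta)}\}\big)$,
up to factors of order $n$ and $\log\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A gradient method for a smooth function $f:\R^n\to\R$ generates the points
\begin{equation}\label{gm}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),
\end{equation}
and is specified by its rule for the stepsize $\alpha_k$. Most efficient rules,
starting with that of Barzilai and Borwein (BB) \cite{BB}, were derived for the
quadratic
\begin{equation}\label{quad}
f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$.
Throughout, $\kappa$ is an upper bound on $\lambda_n/\lambda_1$, $x^*$ is the
minimizer of $f$, and norms are Euclidean. On \eqref{quad}, the stepsize
$1/\lambda_i$ removes the $i$-th eigencomponent of $x_k-x^*$ for good. Hence $n$
iterations suffice, however large $\kappa$ is. This is called quadratic
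termination.

Many stepsizes are designed to exploit this fact. Yuan \cite{Yuan} found one
that gives termination for $n=2$, and the Dai--Yuan method \cite{DaiYuan} is
built on it. Huang, Dai and Liu \cite{HDL} obtained the same property for the BB
method, Xie et al.\ \cite{XLSY} treated $n=3$, and Fletcher \cite{Fletcher} used
several Ritz values at a time. Li and Huang \cite{LiHuang} started from the
Dai--Yang stepsize $\|g_k\|/\|Ag_k\|$ of \cite{DaiYang}. They achieved two
dimensional termination by looking ahead, that is, by choosing $\alpha_k$ to
maximize the following stepsize. Their paper ends by proposing to develop
methods for general functions on the basis of the termination property.

This raises the question of how much of quadratic termination is left when $f$
is not quadratic. One may hope that some stepsize rule reaches relative accuracy
$\epsilon$ at a cost polynomial in $n$ and $\log(\kappa/\epsilon)$, as cutting
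plane methods do \cite{NY}. The hope is most reasonable for nearly quadratic
functions. For $0<\delta<1$, let $\cS(A,\delta)$ be the set of all
$f\in C^\infty(\R^n)$ such that
\begin{equation}\label{class}
(1-\delta)A\preceq\nabla^2f(x)\preceq(1+\delta)A\qquad\text{for all }x\in\R^n .
\end{equation}
Stepsizes alone are indeed known to give polylogarithmic bounds for sums of a
fixed number of noninteracting well conditioned functions \cite{BSLS}, and
locally under fourth order growth \cite{DDJ}.

The lower bounds in the literature do not settle the question. The classical
bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ of Nemirovski and Yudin \cite{NY}
covers adaptive rules, but it uses quadratics whose dimension exceeds the number
of iterations. For predetermined stepsizes, the work of Ma and Chen
\cite{MaChen}, Liu and Ye \cite{LiuYe} and Jeong and Hong \cite{JeongHong},
among others, has led to a proof that the silver rate of Altschuler and Parrilo
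\cite{APsilver} is optimal. These bounds do not apply to adaptive rules, which
can beat the silver rate \cite{Adaptive}, and termination is an adaptive
phenomenon.

In this paper we answer the question in the negative. We allow arbitrary real
stepsizes, computed by any randomized procedure that knows $A$ and $x^*$ and
inspects $f$, with all its derivatives, on at most $Q$ lines. This includes
exact line searches and the look-ahead rule of \cite{LiHuang} with $A$ replaced
by the Hessian. Let $\kappa\ge3$ and $0<\tau\le1$. We prove that, if
$n\ge C\tau^{-1}\log^2\kappa\,\log(nQ/\delta)$ for an absolute constant $C$,
then there are $A$, $x_0$ and a random $f\in\cS(A,\delta)$ on which every such
method satisfies
\begin{equation}\label{introcheb}
\|x_k-x^*\|\ge\frac12\exp\Big(-\frac{2(1+\tau)k}{\sqrt{\kappa-1}}\Big)\|x_0-x^*\|,
\qquad k\le Q,
\end{equation}
with probability at least $1-1/Q$. For large $\kappa$ and small $\tau$, this is
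the rate of the Chebyshev stepsizes \cite{Young} on quadratics of arbitrary
dimension. So low dimension gives no improvement on that rate once $n$ is of
order $\log^3\kappa$, if $Q$ and $1/\delta$ are polynomial in $\kappa$.
Other choices of the parameters give costs $e^{\Omega(\sqrt n)}$ for
$\kappa=1/\delta=e^{\sqrt n}$, and $e^{\Omega(n)}$ for $\kappa=e^{n^2}$ and
$\delta=e^{-n}$. When $\delta\le(4n\kappa)^{-6}$, we match the lower bound by an
explicit method that uses the eigenvalues of $A$. The two bounds agree up to the
constant in the exponent and factors of order $n$ and $\log\kappa$.

The proof starts from a simple observation. A gradient step can reach the
minimizer only from a point where $g_k$ is parallel to $x_k-x^*$. For
\eqref{quad}, such points are given by eigenvectors. In general they are the
critical points of $f$ on spheres about $x^*$, and finding them is a
\emph{nonconvex} problem even if $f$ is almost quadratic. We hide these points
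in each of many four dimensional blocks. A block can then be reduced but not
removed, and later long steps make it grow again.

Two earlier ideas enter the argument. Hiding a critical point at the end of a
narrow winding valley is due to Vavasis \cite{Vavasis}; see Bubeck and
Mikulincer \cite{BM} for random valleys. Also, a spectrum of polylogarithmic
size can be hard for polynomial approximation once its points are slightly
blurred. Musco, Musco and Sidford \cite{MMS} showed this, with a degree bound
$\kappa^{\Omega(1)}$, in their study of Greenbaum's finite precision theory
\cite{Greenbaum}. Lemma~\ref{lem:quad} below is a relative of their result that
holds step by step and reaches the Chebyshev exponent. Its proof uses
logarithmic potentials, a standard tool for matrix iterations and stepsizes
\cite{DTT,BSLS,APrandom}.

Section~\ref{sec:pert} constructs the perturbation. Section~\ref{sec:lower}
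chooses the spectrum of $A$ and proves the lower bounds. The matching method is
given in Section~\ref{sec:method}, and Section~\ref{sec:concl} discusses the
scope of the results.

\section{A new perturbation and its properties}\label{sec:pert}

We first specify the methods under study. A \emph{query} is a line in $\R^n$.
Its answer consists of the value of $f$ and its derivatives of all orders at
every point of the line.

\begin{definition}\label{def:method}
A \emph{gradient method with budget $Q$} is a measurable, possibly randomized
procedure that makes at most $Q$ adaptively chosen queries and produces real
numbers $\alpha_0,\dots,\alpha_{N-1}$, $N\le Q$, such that each of the points
$x_0,\dots,x_{N-1}$ defined by \eqref{gm} lies on a queried line.
\end{definition}

The sign and size of the stepsizes, the memory and the arithmetic work are not
restricted. The queried lines need not be related to the iterates. For example,
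$N$ iterations of any rule that uses derivatives along the search lines,
including exact line searches, fit in the budget $N+1$.

Our first aim is a function on the unit sphere $S\subset\R^4$ whose approximate
critical points lie in a thin tube. Fix an even $C^\infty$ function
$\beta:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside
$(-1,1)$ and is nonincreasing on $[0,\infty)$. For $u\in\R^4$ write
$\bar u=(u_2,u_3)$. Given $0<w\le1/5$, let
\[
H_0(u)=u_4+u_1\,\beta(\|\bar u\|/w).
\]
We denote the gradient on the sphere by $\nabla_S$ and put
$c_0=1/(2+2\max|\beta'|)$.

\begin{lemma}\label{lem:H0}
Let $u\in S$. If $|u_4|\ge3/4$ or $\|\bar u\|\ge w$, then
$\|\nabla_SH_0(u)\|\ge c_0w^2$.
\end{lemma}

\begin{proof}
Let $s=\|\bar u\|$ and suppose that $\epsilon:=\|\nabla_SH_0(u)\|<c_0w^2$. Below,
$\beta$ and $\beta'$ are evaluated at $s/w$. The vector $(u_4,0,0,-u_1)$ is
tangent to $S$ at $u$ and has length at most one. Differentiating along it gives
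\begin{equation}\label{tan1}
|u_4\beta-u_1|\le\epsilon .
\end{equation}
If $s>0$, the tangent vector $(0,u_4\bar u/s,-s)$ gives in the same way
$|u_4u_1\beta'/w-s|\le\epsilon$. Together with \eqref{tan1} and $\beta'\le0$,
this yields
\[
s\le s-u_4^2\beta\beta'/w\le\epsilon\,(1+|\beta'|/w)<w/2 .
\]
So $s<w/2$ in every case, and $\beta=1$. Now \eqref{tan1} gives
$|u_4-u_1|<1/50$. This excludes $|u_4|\ge3/4$, since then
$|u_1|\le\sqrt7/4<2/3$.
\end{proof}

Outside the tube $\|\bar u\|\le w$, the function $H_0$ depends only on $u_4$. We
may therefore twist the tube at random without leaving a trace elsewhere. Let
$Q\ge2$ and
\[
z_j=\frac78-\frac j{8Q}\quad(0\le j\le Q),\qquad
\chi_j(z)=\beta\big(8Q\max\{|z|-z_j,0\}\big)\quad(1\le j\le Q).
\]
The function $\chi_j$ is smooth, equals $1$ for $|z|\le z_j$ and vanishes for
$|z|\ge z_{j-1}$. Let $\Omega_1,\dots,\Omega_Q$ be independent random skew
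symmetric $3\times3$ matrices such that $\|\Omega_j\|\le\pi$ and
$\exp(\Omega_j)$ is uniformly distributed on the rotation group $SO(3)$. For
$(v,z)\in\R^3\times\R$ define
\[
R(z)=\exp(\chi_1(z)\Omega_1)\cdots\exp(\chi_Q(z)\Omega_Q),\qquad
T(v,z)=(R(z)v,z),\qquad H=H_0\circ T .
\]
The map $T$ is a diffeomorphism that preserves $S$ and the last coordinate. At
each $z$, at most one factor of $R(z)$ has a nonzero derivative of any order.
Hence there is an absolute constant $C_0\ge1$ such that, on the unit ball,
\begin{equation}\label{Tbounds}
\|DT\|\le C_0Q,\qquad\|D(T^{-1})\|\le C_0Q,\qquad\|D^2T\|\le C_0Q^2 .
\end{equation}

For $\varepsilon,r>0$, our perturbation is the function on $\R^4$ given by
$\phi(0)=0$ and
\begin{equation}\label{phi}
\phi(y)=\varepsilon\,\big(1-\beta(\|y\|/r)\big)\,\|y\|^2H(y/\|y\|).
\end{equation}
It is $C^\infty$ and vanishes near the origin. Let $n\ge4$ and
$m=\lfloor n/4\rfloor$. We split $x\in\R^n$ into blocks
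$x^{(1)},\dots,x^{(m)}\in\R^4$ and a remainder $x^{(0)}\in\R^{n-4m}$. For given
positive numbers $t_1,\dots,t_m$, let
\begin{equation}\label{f}
f(x)=\sum_{i=1}^m\frac1{t_i}\Big(\frac12\|x^{(i)}\|^2+\phi(x^{(i)})\Big)
+\frac1{2t_1}\|x^{(0)}\|^2 .
\end{equation}
Without $\phi$, the stepsize $t_i$ would remove the $i$-th block. The following
theorem shows that, with $\phi$, a point from which a block can be removed is
hard to find.

\begin{theorem}[Hidden eigenvectors]\label{thm:hide}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let
$n\ge4$, $Q\ge2$, $0<\theta\le1/2$, $r>0$ and
\begin{equation}\label{eta}
\eta=c_1\theta^2n^{-4}Q^{-15}.
\end{equation}
Then $w$ and $\varepsilon$ can be chosen so that
\begin{enumerate}
\item[(i)] $\|\nabla^2\phi(y)\|\le\theta^2$ for all $y$ and every realization of
$\phi$;
\item[(ii)] for every procedure making at most $Q$ queries to \eqref{f}, the
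following event has probability at least $1-1/Q$: whenever $x$ lies on a queried
line, $1\le i\le m$ and $\|x^{(i)}\|\ge r$, the component of
$\nabla\phi(x^{(i)})$ orthogonal to $x^{(i)}$ has norm at least
$2\eta\|x^{(i)}\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w=1/(30C_0nQ^3)$. By \eqref{Tbounds}, the derivatives of $H$ of order at
most two are $O(Q^2w^{-2})$ on $S$. For $l=0,1,2$, the $l$-th derivatives of
$\|y\|^2H(y/\|y\|)$ are therefore $O(Q^2w^{-2}\|y\|^{2-l})$. Those of
$1-\beta(\|y\|/r)$ are $O(\|y\|^{-l})$, uniformly in $r$. Thus
$\|\nabla^2\phi\|\le C_2\varepsilon Q^2w^{-2}$ for an absolute constant
$C_2\ge1$, and (i) holds with $\varepsilon=\theta^2w^2/(C_2Q^2)$.

For (ii), we may fix the random choices of the procedure. We run it against a
simulated oracle. In answering the $j$-th query, this oracle computes the
derivatives of the $i$-th term of \eqref{f} as if $H(u)$ were $u_4$, at all
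points where $y=x^{(i)}$ satisfies $|y_4|<z_j\|y\|$. At all other points it uses
the true derivatives of that term. If the procedure is not defined on these
answers, we let it query a fixed line from then on.

For $l>j$, the function $\chi_l$ vanishes with all its derivatives on
$|z|\ge z_j$. Hence the simulated answer to a given $j$-th query depends only on
$\Omega_1,\dots,\Omega_j$. By induction, the $j$-th line of the simulated run
depends only on $\Omega_1,\dots,\Omega_{j-1}$.

Let $\Gamma_{ij}$ be the set of directions $u=x^{(i)}/\|x^{(i)}\|$ with $x$ on
this line, $x^{(i)}\ne0$ and $|u_4|<z_j$. Let $B_{ij}$ be the event that
$\|\overline{Tu}\|\le w$ for some $u\in\Gamma_{ij}$. We condition on all
$\Omega_l$ with $l\ne j$, so that $\Gamma_{ij}$ is fixed. For
$u\in\Gamma_{ij}$ we have $\chi_j(u_4)=1$, so $R(u_4)$ is uniformly distributed
on $SO(3)$. The first three coordinates of $Tu$ are then uniformly distributed
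on a sphere of radius $\rho$, where $\rho^2=1-u_4^2\ge15/64$. Consequently
\[
\Pr\big(\|\overline{Tu}\|\le2w\big)=1-\sqrt{1-4w^2/\rho^2}\le18w^2 .
\]
The set $\Gamma_{ij}$ is contained in a great circle. A maximal subset with
mutual distances at least $w/(C_0Q)$ therefore has at most $2\pi C_0Q/w$ points.
If $B_{ij}$ occurs, then by \eqref{Tbounds} one of these points satisfies
$\|\overline{Tu}\|\le2w$. It follows that $\Pr(B_{ij})\le36\pi C_0Qw$, and the
union of the at most $nQ/4$ events $B_{ij}$ has probability at most
$9\pi C_0nQ^2w\le1/Q$.

Suppose that no $B_{ij}$ occurs. Then $H(u)=u_4$ near every point of every
$\Gamma_{ij}$. So all simulated answers are correct, and the true run coincides
with the simulated one. Let $y=x^{(i)}$ be a block of a point on the $j$-th
line, with $\|y\|\ge r$, and let $u=y/\|y\|$. Either $|u_4|\ge z_j\ge3/4$ or
$\|\overline{Tu}\|>w$. Lemma~\ref{lem:H0} applied at $Tu$, together with
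\eqref{Tbounds}, gives $\|\nabla_SH(u)\|\ge c_0w^2/(C_0Q)$. The component of
$\nabla\phi(y)$ orthogonal to $y$ equals $\varepsilon\|y\|\nabla_SH(u)$, so its
norm is at least
\[
\frac{c_0\,\theta^2w^4}{C_0C_2Q^3}\,\|y\|=2\eta\|y\|,
\qquad\text{where}\quad c_1=\frac{c_0}{2\cdot30^4C_0^5C_2}. \qedhere
\]
\end{proof}

Note that $\eta\le\theta$. To describe the effect of one gradient step on a
block, we define
\begin{equation}\label{K}
K(s)=\begin{cases}\log|1-s|,&\text{if }|1-s|\ge\theta,\\
\log\eta,&\text{if }|1-s|<\theta .\end{cases}
\end{equation}

\begin{corollary}\label{cor:step}
On the event in Theorem~\ref{thm:hide}(ii), let $x$ lie on a queried line and
let $\|x^{(i)}\|\ge r$, where $1\le i\le m$. Then for every $\alpha\in\R$,
\[
\big\|(x-\alpha\nabla f(x))^{(i)}\big\|\ge(1-2\theta)\,e^{K(\alpha/t_i)}\,\|x^{(i)}\|.
\]
\end{corollary}

\begin{proof}
With $y=x^{(i)}$ and $s=\alpha/t_i$, the new block is
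$y^+=(1-s)y-s\nabla\phi(y)$. If $|1-s|\ge\theta$, then
$|s|\le1+|1-s|\le2|1-s|/\theta$. Since $\|\nabla\phi(y)\|\le\theta^2\|y\|$ by
(i), we get $\|y^+\|\ge(1-2\theta)|1-s|\,\|y\|$. If $|1-s|<\theta$, then
$s>1/2$, and by (ii) the component of $y^+$ orthogonal to $y$ has norm at least
$\eta\|y\|$.
\end{proof}

\section{Lower bounds for gradient methods}\label{sec:lower}

We now look for a small number of nodes $t_i$ and weights $p_i$ such that
$\sum_ip_iK(\alpha/t_i)$ is almost nonnegative for \emph{every} $\alpha$.
Whatever a step gains on one block is then almost entirely lost on the others.

We begin with a continuous distribution. Let $\kappa\ge2$, $a=1/(\kappa-1)$ and
$0<\gamma<1/2$. Let $X$ have the beta density
\[
\frac{\sin\pi\gamma}{\pi}\,s^{\gamma-1}(1-s)^{-\gamma},\qquad0<s<1,
\]
and let $F$ be its distribution function. We have
\begin{equation}\label{Fbounds}
\tfrac12z^\gamma\le F(z)\le z^\gamma\quad(0\le z\le1),\qquad
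F(z+d)-F(z)\le4d^\gamma\quad(z\in\R,\ d\ge0).
\end{equation}
The first inequality follows from $(1-s)^{-\gamma}\ge1$ and
$\sin\pi\gamma\ge2\gamma$. The second follows from the substitution $s=zv$ and
$(1-zv)^{-\gamma}\le(1-v)^{-\gamma}$. The third holds because the density is at
most $2\gamma(s^{\gamma-1}+(1-s)^{\gamma-1})$.

Let $\omega$ be the law of $a+X$. It is supported on $[a,1+a]\subset(0,2]$, and
$(1+a)/a=\kappa$. For $\gamma=1/2$ it would be the arcsine law, whose potential
is constant on its support. A smaller $\gamma$ produces a surplus that grows
with the stepsize.

\begin{lemma}\label{lem:pot}
For every $\alpha\in\R$,
\[
\int\log\Big|1-\frac\alpha t\Big|\,d\omega(t)\ge
\pi\cot(\pi\gamma)\,F(\alpha-a)-\frac{a^\gamma}\gamma .
\]
\end{lemma}

\begin{proof}
Let $V(z)=\E\log|z-X|$, so that the integral equals $V(\alpha-a)-V(-a)$. The
moments of $X$ are $\E X^l=\gamma(\gamma+1)\cdots(\gamma+l-1)/l!$. By the
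binomial series and analytic continuation,
\[
\E\frac1{z-X}=z^{\gamma-1}(z-1)^{-\gamma},\qquad\operatorname{Im}z>0,
\]
with principal branches. The real part of this function is the derivative of $V$
in the real direction. At $z=s+\mathrm i\epsilon$ its modulus is at most
$|s|^{\gamma-1}|s-1|^{-\gamma}$, which is locally integrable. Moreover
$V(s+\mathrm i\epsilon)$ decreases to $V(s)$ as $\epsilon\downarrow0$. Hence $V$
is locally absolutely continuous on $\R$, and
\[
V'(s)=|s|^{\gamma-1}|s-1|^{-\gamma}\times
\begin{cases}-1,&s<0,\\ \cos\pi\gamma,&0<s<1,\\ 1,&s>1.\end{cases}
\]
In particular $V'=\pi\cot(\pi\gamma)F'$ on $(0,1)$. Integrating, we obtain
$V(z)\ge V(0)+\pi\cot(\pi\gamma)F(z)$ for all real $z$, and
$V(-a)\le V(0)+a^\gamma/\gamma$.
\end{proof}

The surplus pays for a coarse discretization of $\omega$. Given $m\ge1$, define
$h>0$ by
\begin{equation}\label{h}
(1+h)^m=1+a^{-\gamma},
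\end{equation}
and let
\begin{equation}\label{nodes}
q_i=a^\gamma\big((1+h)^i-1\big),\qquad t_i=a+F^{-1}(q_i)\quad(0\le i\le m),\qquad
p_i=q_i-q_{i-1}\quad(1\le i\le m),
\end{equation}
where $F^{-1}$ is the inverse of $F$ on $[0,1]$. Then $q_0=0$ and $q_m=1$, so
the weights $p_i$ are positive and sum to one. Put
\begin{equation}\label{sigma}
\sigma=\Big(\frac1\gamma+2\cot\pi\gamma\Big)(\kappa-1)^{-\gamma}.
\end{equation}

\begin{lemma}\label{lem:quad}
Let $K$ be given by \eqref{K} with $0<\eta\le\theta\le1/2$. If
\begin{equation}\label{cond}
(h+\theta^\gamma)\Big(\log\frac1\eta+\frac1\gamma\Big)\le\frac{\cot\pi\gamma}{20},
\end{equation}
then $\sum_{i=1}^mp_iK(\alpha/t_i)\ge-\sigma$ for every $\alpha\in\R$.
\end{lemma}

\begin{proof}
If $\alpha\le0$ or $\alpha\ge4$, every term is nonnegative, since $0<t_i\le2$.
So let $0<\alpha<4$. Let $\nu$ be the measure with mass $p_i$ at $t_i$, and let
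$D(t)=\nu((0,t])-\omega((0,t])$. Then $D$ vanishes outside $[a,1+a)$. For
$t_{i-1}\le t<t_i$, it follows from \eqref{nodes} and \eqref{Fbounds} that
\begin{equation}\label{disc}
|D(t)|\le p_i=h(q_{i-1}+a^\gamma)\le h\big(F(t-a)+a^\gamma\big)\le2ht^\gamma .
\end{equation}
Write $b=\log(1/\eta)$ and define
\[
\psi(t)=\log\max\{|1-\alpha/t|,\theta\},\qquad
I=\Big(\frac\alpha{1+\theta},\frac\alpha{1-\theta}\Big).
\]
Then $\psi(t)\ge\log|1-\alpha/t|$ and $K(\alpha/t)\ge\psi(t)-b\,\mathbf1_I(t)$.

We estimate the two terms separately. Integration by parts, \eqref{disc} and the
substitution $s=\alpha/t$ give
\[
\Big|\int\psi\,d\nu-\int\psi\,d\omega\Big|
\le2h\int_0^\infty t^\gamma|\psi'(t)|\,dt
=2h\alpha^\gamma\int_{s>0,\ |1-s|>\theta}\frac{s^{-\gamma}}{|1-s|}\,ds .
\]
The ranges $s<1/2$, $1/2\le s\le2$ and $s>2$ contribute at most $3$,
$3\log(1/\theta)$ and $2/\gamma$ to the last integral. The right hand side is
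therefore at most $8h(b+1/\gamma)\alpha^\gamma$. Next, $I$ lies in $(0,2\alpha)$
and has length at most $3\theta\alpha$. By \eqref{Fbounds} and \eqref{disc},
\[
\nu(I)\le4(3\theta\alpha)^\gamma+4h(2\alpha)^\gamma\le7(h+\theta^\gamma)\alpha^\gamma .
\]
The two errors add up to at most $15(h+\theta^\gamma)(b+1/\gamma)\alpha^\gamma$.
Using \eqref{cond} and Lemma~\ref{lem:pot}, we get
\begin{equation}\label{almost}
\sum_{i=1}^mp_iK(\alpha/t_i)\ge
\cot(\pi\gamma)\Big(\pi F(\alpha-a)-\frac34\alpha^\gamma\Big)-\frac{a^\gamma}\gamma .
\end{equation}
Finally, \eqref{Fbounds} and the subadditivity of $z\mapsto z^\gamma$ show that
$\min\{\alpha,1\}^\gamma\le2F(\alpha-a)+a^\gamma$. Since $\alpha<4$, this gives
$\alpha^\gamma\le4F(\alpha-a)+2a^\gamma$. As $\pi>3$, the right hand side of
\eqref{almost} is at least $-\sigma$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
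There is an absolute constant $C\ge1$ with the following property. Let
$\kappa\ge2$, $0<\gamma<1/2$, $0<\delta<1$, let $Q\ge2$ be an integer, and
assume that
\begin{equation}\label{dim}
n\ge C\,\tan(\pi\gamma)\,(1+\gamma\log\kappa)\Big(\log\frac{nQ}\delta+\frac1\gamma\Big).
\end{equation}
Then there exist a positive diagonal matrix $A\in\R^{n\times n}$ with condition
number at most $\kappa$, a unit vector $x_0$, and a random function
$f\in\cS(A,\delta)$ with minimizer $x^*=0$, such that the following holds. For
every gradient method with budget $Q$ started at $x_0$, with probability at
least $1-1/Q$, all its iterates satisfy
\[
\|x_k-x^*\|\ge\tfrac12e^{-\sigma k}\,\|x_0-x^*\|,
\]
where $\sigma$ is given by \eqref{sigma}.
\end{theorem}

\begin{proof}
Let
\[
\ell=\log\frac{nQ}\delta+\frac1\gamma,\qquad C_1=16+\log\frac1{c_1},\qquad
C=1200\,C_1,\qquad\theta=e^{-C_1\ell},
\]
and define $\eta$ by \eqref{eta}. Since $\ell\ge\log(Q/\delta)+2$, we have
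$\theta\le\delta/(4Q)$. Moreover
\begin{equation}\label{bbound}
\log\frac1\eta+\frac1\gamma\le2C_1\ell+16\ell+\log\frac1{c_1}\le3C_1\ell .
\end{equation}
As $\ell\tan\pi\gamma\ge\pi$, condition \eqref{dim} implies $n\ge C$. So
$m=\lfloor n/4\rfloor\ge n/5$. Define $h$, $t_i$ and $p_i$ by \eqref{h} and
\eqref{nodes}.

We first verify \eqref{cond}. By \eqref{h} and \eqref{dim},
\[
\log(1+h)\le\frac{5(1+\gamma\log\kappa)}n\le\frac{5\cot\pi\gamma}{C\ell}\le1 .
\]
Hence $h\le2\log(1+h)$, and $3C_1\ell h\le\cot(\pi\gamma)/40$. Next we note that
$\tan\pi\gamma\le4\gamma n^{4\gamma}$. For $\gamma\le1/4$ this follows from
$\tan\pi\gamma\le4\gamma$, and for $\gamma>1/4$ it follows from
$\tan\pi\gamma\le n$, a consequence of \eqref{dim}. Using $ye^{-y}\le e^{-y/2}$
with $y=C_1\gamma\ell$, and $\gamma\ell\ge1+\gamma\log n$, we obtain
\[
3C_1\ell\,\theta^\gamma\le\frac3\gamma e^{-C_1\gamma\ell/2}
\le\frac{3e^{-8}}{\gamma n^{4\gamma}}\le12e^{-8}\cot\pi\gamma\le\frac{\cot\pi\gamma}{40}.
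\]
Together with \eqref{bbound}, these two estimates give \eqref{cond}.

Choose $x_0$ with $\|x_0^{(i)}\|^2=p_i$ for $1\le i\le m$ and $x_0^{(0)}=0$. Let
$f$ be the function \eqref{f} provided by Theorem~\ref{thm:hide} for
\[
r=\tfrac12\eta^Q\min_i\sqrt{p_i},
\]
and let $A=\nabla^2f(0)$. This matrix is diagonal and deterministic, with
entries $1/t_i$, so its condition number is at most $\kappa$. By
Theorem~\ref{thm:hide}(i) and $\theta^2\le\delta$, we have $f\in\cS(A,\delta)$.
The minimizer is $0$.

Suppose that the event in Theorem~\ref{thm:hide}(ii) occurs. We claim that for
all $k\le N$ and $1\le i\le m$,
\begin{equation}\label{blocks}
\|x_k^{(i)}\|\ge(1-2\theta)^k\sqrt{p_i}\,\exp\Big(\sum_{j<k}K(\alpha_j/t_i)\Big).
\end{equation}
This is clear for $k=0$. Since $(1-2\theta)^Q\ge1/2$ and $K\ge\log\eta$, the
right hand side is at least $r$ for $k\le Q$. So if \eqref{blocks} holds for
some $k<N$, then Corollary~\ref{cor:step} applies at $x_k$ and gives
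\eqref{blocks} for $k+1$.

We now square \eqref{blocks}, sum over $i$, and use Jensen's inequality and
Lemma~\ref{lem:quad}:
\[
\|x_k\|^2\ge\frac14\exp\Big(2\sum_{j<k}\sum_{i=1}^mp_iK(\alpha_j/t_i)\Big)
\ge\frac14e^{-2\sigma k}.\qedhere
\]
\end{proof}

Since $A$, $x_0$ and $x^*$ are not random, the method may be given all three in
advance. Averaging shows that for each method the conclusion also holds for one
fixed $f$, with the probability taken over the random choices of the method.

For $\gamma$ close to $1/2$, the theorem yields the Chebyshev rate.

\begin{corollary}\label{cor:cheb}
Let $\kappa\ge3$, $0<\tau\le1$, $0<\delta<1$ and $Q\ge2$. If
\[
n\ge63\,C\,\tau^{-1}\log^2\kappa\,\log(nQ/\delta),
\]
then the conclusion of Theorem~\ref{thm:main} holds with $\sigma$ replaced by
$2(1+\tau)/\sqrt{\kappa-1}$. That is, \eqref{introcheb} holds with probability
at least $1-1/Q$.
\end{corollary}

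\begin{proof}
Take $\gamma=1/2-\xi$ with $\xi=\tau/(20\log\kappa)\le\tau/20$. Then
$\tan\pi\gamma\le1/(\pi\xi)\le7\tau^{-1}\log\kappa$,
$1+\gamma\log\kappa\le\frac32\log\kappa$ and $1/\gamma\le5\log(nQ/\delta)$. So
\eqref{dim} holds. Furthermore $1/\gamma\le2+6\xi$ and
$\cot\pi\gamma=\tan\pi\xi\le4\xi$, whence
\[
\sigma\sqrt{\kappa-1}\le2(1+7\xi)\kappa^\xi\le2e^{2\tau/5}\le2(1+\tau).\qedhere
\]
\end{proof}

The same conclusion follows for the classical bound in smooth convex
minimization. Take $\tau=1$, $\delta=1/2$ and $\kappa=Q^2+1$. Then $f$ is
$\frac12\lambda_1$-strongly convex, $\nabla f$ has Lipschitz constant
$L=\frac32\lambda_n$, and $\|x_k-x^*\|\ge\frac12e^{-4}\|x_0-x^*\|$ for all
$k\le Q$. Hence
\[
\min_k f(x_k)-f(x^*)=\Omega\big(L\|x_0-x^*\|^2/Q^2\big)
\]
with probability at least $1-1/Q$, in dimension $O(\log^3Q)$.

Small values of $\gamma$ give the dependence on the dimension. Let
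$\cN(n,\kappa,\delta)$ be the least $Q$ with the following property: for every
symmetric positive definite $A\in\R^{n\times n}$ with condition number at most
$\kappa$, there is a gradient method with budget $Q$ that, for each
$f\in\cS(A,\delta)$ and each $x_0$, produces an iterate with
$\|x_k-x^*\|\le\frac14\|x_0-x^*\|$ with probability at least $2/3$. The method
may depend on $A$ and $\delta$. For exact quadratics, the corresponding number
is at most $n$.

\begin{corollary}\label{cor:exp}
Let $\kappa\ge3$, $0<\delta<1$, $c=1/(24C)$ and
\[
\Lambda=\min\bigg\{n,\ \log\kappa,\ (n\log\kappa)^{1/3},\
\sqrt{\frac{n\log\kappa}{\log(n/\delta)}}\bigg\}.
\]
Then $\cN(n,\kappa,\delta)>e^{c\Lambda}/(4\log\kappa)$. In particular, for
$n\ge2$,
\[
\cN\big(n,e^{n^2},e^{-n}\big)>\frac{e^{cn/2}}{4n^2}
\qquad\text{and}\qquad
\cN\big(n,e^{\sqrt n},e^{-\sqrt n}\big)>\frac{e^{c\sqrt n/2}}{4\sqrt n}.
\]
\end{corollary}

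\begin{proof}
If $c\Lambda<1$, the claimed bound is less than one. Otherwise let
$Q=\lfloor e^{c\Lambda}\rfloor\ge2$ and $\gamma=c\Lambda/\log\kappa\le1/4$. Since
$\tan\pi\gamma\le4\gamma$ and $1+\gamma\log\kappa\le2c\Lambda$, the right hand
side of \eqref{dim} is at most
\[
8C\Big(\frac{c^2\Lambda^2\log(n/\delta)}{\log\kappa}
+\frac{c^3\Lambda^3}{\log\kappa}+c\Lambda\Big)\le24Ccn=n .
\]
So Theorem~\ref{thm:main} applies, and
\[
\sigma\le\Big(1+\frac2\pi\Big)\Big(\frac32\Big)^{1/4}\frac{\kappa^{-\gamma}}\gamma
\le2e^{-c\Lambda}\log\kappa .
\]
A method with budget at most $e^{c\Lambda}/(4\log\kappa)$ also has budget $Q$.
With probability at least $1/2$, all its iterates therefore satisfy
$\|x_k\|\ge\frac12e^{-1/2}>\frac14$. This proves the first claim. In the two
special cases we have $\Lambda\ge n/2$ and $\Lambda\ge\sqrt n/2$, respectively,
because $\log n\le\sqrt n$.
\end{proof}

\section{A new gradient method}\label{sec:method}

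We now show that Corollary~\ref{cor:exp} has the right exponent, up to a
constant factor, when $\delta$ is polynomially small. We assume that the
eigenvalues of $A$ are known. The stepsize $1/\lambda_i$ reduces the $i$-th
eigencomponent to the level of the perturbation, and it multiplies the $j$-th
one, $j>i$, by at most about $\lambda_j/\lambda_i$. Algorithm~\ref{alg} keeps an
estimate $e_j$ of each eigencomponent. It always treats the largest eigenvalue
whose estimate exceeds the target. In this way it interleaves long and short
steps, as Kelner et al.\ \cite{BSLS} do to obtain stability in finite precision.

\begin{algorithm}[ht]
\caption{A gradient method for nearly quadratic functions}\label{alg}
Given $x_0$, $\lambda_1\le\dots\le\lambda_n$ and $\delta\in(0,1)$, set
$\rho:=1/(12\sqrt n)$, $e_1:=\dots:=e_n:=1$, $k:=0$\;
\While{$\max_je_j>\rho$}{
$i:=\max\{j:e_j>\rho\}$\;
$x_{k+1}:=x_k-\lambda_i^{-1}g_k$\;
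$e_i:=\rho\sqrt\delta$, and $e_j:=e_j\lambda_j/\lambda_i$ for all $j>i$\;
$k:=k+1$\;
}
\end{algorithm}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg} stops after $N$ iterations, where
\[
N\le n\exp\bigg(3\sqrt{\frac{n\log\kappa}{\log(1/\delta)}}\bigg).
\]
\end{lemma}

\begin{proof}
Let $B=\frac12\log(1/\delta)$, and let $N_j$ be the number of times the index $j$
is selected. Between two selections of $j$, the number $\log e_j$ grows by more
than $B$. Hence
\[
N_j\le1+\frac1B\sum_{i<j}N_i\log\frac{\lambda_j}{\lambda_i},
\]
and all $N_j$ are finite by induction on $j$. Substituting this inequality into
itself gives
\[
N\le\sum_{s=0}^{n-1}B^{-s}\sum_{i_0<\dots<i_s}\ \prod_{l=1}^s
\log\frac{\lambda_{i_l}}{\lambda_{i_{l-1}}}.
\]
The factors of each product are nonnegative and have sum at most $\log\kappa$.
By the inequality of arithmetic and geometric means, the product is at most
$(\log\kappa)^s/s!$. There are at most $n^{s+1}/s!$ products with $s$ factors.
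Therefore
\[
N\le n\sum_{s\ge0}\frac{(n\log\kappa/B)^s}{(s!)^2}
\le n\exp\Big(2\sqrt{n\log\kappa/B}\Big),
\]
and the claim follows from $2\sqrt2<3$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge3$, $0<\delta\le(4n\kappa)^{-6}$ and
\[
\Lambda_0=\min\bigg\{\log\kappa,\ \sqrt{\frac{n\log\kappa}{\log(1/\delta)}}\bigg\}.
\]
Then, with the absolute constant $c$ of Corollary~\ref{cor:exp},
\[
\frac{e^{c\Lambda_0/2}}{4\log\kappa}<\cN(n,\kappa,\delta)\le4n\,e^{3\Lambda_0}.
\]
\end{theorem}

\begin{proof}
Since $\log(1/\delta)\ge\log\kappa$, we have $\Lambda_0^2\le n$ and
$\Lambda_0^3\le n\log\kappa$. Also $\log(n/\delta)\le2\log(1/\delta)$. So
$\Lambda\ge\Lambda_0/2$, and the lower bound follows from
Corollary~\ref{cor:exp}.

For the upper bound, let $f\in\cS(A,\delta)$. We may assume that $A$ is diagonal
and $x^*=0$. By \eqref{class},
\[
\nabla f(x)=A_xx,\qquad A_x=\int_0^1\nabla^2f(sx)\,ds,\qquad
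(1-\delta)A\preceq A_x\preceq(1+\delta)A .
\]
The constant stepsize $1/((1+\delta)\lambda_n)$ therefore multiplies $\|x_k\|$
by at most $1-1/(2\kappa)$. It reaches the target in
$\lceil3\kappa\rceil\le4\kappa$ iterations. In view of Lemma~\ref{lem:count}, it
remains to prove that Algorithm~\ref{alg} reaches the target whenever its length
$N$, which does not depend on $f$, is at most $4\kappa$.

An estimate $e_j$ increases only when it is at most $\rho$, and then by a factor
at most $\kappa$. Thus $\rho\sqrt\delta\le e_j\le\kappa$ at all times. Let
$M_k=(1+\frac1{4\kappa})^k\|x_0\|$. We show by induction that the $j$-th
coordinate of $x_k$ is at most $e_jM_k$ in absolute value, where $e_j$ is the
estimate after $k$ iterations. This is clear for $k=0$. If the index $i$ is
selected at iteration $k$, then $x_{k+1}=(I-\lambda_i^{-1}A)x_k+d_k$, where
\[
\|d_k\|\le\kappa\delta\|x_k\|\le\kappa^2\delta\sqrt n\,M_k\le\frac{\rho\sqrt\delta}{4\kappa}M_k .
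\]
The last inequality uses $\sqrt\delta\le1/(48n\kappa^3)$. The factor
$|1-\lambda_j/\lambda_i|$ is at most $1$ for $j<i$, zero for $j=i$, and at most
$\lambda_j/\lambda_i$ for $j>i$. So, with the updated estimates, the $j$-th
coordinate of $x_{k+1}$ is at most $e_jM_k+e_jM_k/(4\kappa)=e_jM_{k+1}$ in
absolute value. When the algorithm stops,
\[
\|x_N\|\le\sqrt n\,\rho M_N\le\frac{\exp(1)}{12}\|x_0\|\le\frac14\|x_0\|.\qedhere
\]
\end{proof}

For example, let $\delta=\kappa^{-7}$ and $\kappa\to\infty$, with $n$ bounded by
a power of $\log\kappa$. By Theorem~\ref{thm:sharp}, the cost is $\kappa^{o(1)}$
if $n=o(\log^2\kappa)$, and it is $\kappa^{\Omega(1)}$ if
$n=\Omega(\log^2\kappa)$. In particular, the dimension $O(\log^3\kappa)$ given
by Corollary~\ref{cor:cheb} for this $\delta$ and polynomial $Q$ is optimal up to
a factor of order $\log\kappa$.

\section{Conclusions and discussions}\label{sec:concl}

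We have shown that quadratic termination has no counterpart of polynomial cost
for general smooth strongly convex functions. No gradient method in the sense of
Definition~\ref{def:method} can guarantee a constant reduction of the distance
to the minimizer at a cost polynomial in $n$ and $\log\kappa$. This remains true
when the Hessian is constant up to the relative error $e^{-n}$. The difficulty
lies in the direction of the iteration \eqref{gm}. On the same functions, one
step $x-A^{-1}\nabla f(x)$ multiplies the error in the $A$-norm by at most
$\delta$. Our results concern the worst case, and our constants are large, so
they do not contradict the good practical behavior of stepsizes with the
termination property.

Three limits of the analysis should be kept in mind. First, the hard functions
are $C^\infty$ and quadratic near $x^*$, but their third derivatives are very
large. We claim nothing for classes with a moderate Lipschitz constant of the
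Hessian. Second, the lower bounds count queries as well as iterations. They show
that good stepsizes cannot be found within the budget, which may be as large as
$\exp(\Omega(n/\log^2\kappa))$ in Corollary~\ref{cor:cheb}. They do not show
that good stepsizes fail to exist. Third, the upper bound in
Theorem~\ref{thm:sharp} needs the eigenvalues of $A$ and a polynomially small
$\delta$.

For fixed $\delta$, Corollary~\ref{cor:exp} gives the cost $\kappa^{\Omega(1)}$
in dimension $O(\log^2\kappa)$. We do not know whether dimension $O(\log\kappa)$
is enough. Another question is whether an exponent of $\kappa$ larger than $1/2$
can be forced on adaptive stepsizes in polylogarithmic dimension.

\end{document}
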